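# Sharp last-iterate theory for average-reward Q-learning: the $n^{-1/4}$ rate and its optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative value iteration (RVI) Q-learning is the classical model-free algorithm for average-reward Markov decision processes, yet its worst-case rate of convergence has remained unknown. Without a gap assumption, the best available guarantee for the greedy policy after $n$ synchronous iterations is of order $n^{-1/6}$. We improve this to $Dn^{-1/4}$ up to logarithms, where $D$ is a hitting-time parameter. The algorithm is unchanged, the learning rate $\eta_k=k^{-1/2}$ needs no tuning, and the number of state-action pairs enters only logarithmically. More generally, we determine the worst-case rate of every polynomial learning rate, with matching lower bounds in both $n$ and $D$. On a larger class of models, where the upper bound persists, we show that no deterministic schedule improves the exponent $1/4$. The main tool is a new residual bound for stochastic fixed-point iterations of convex, order-preserving maps.

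## 1 Introduction

Many sequential decision problems have no natural discount factor, and policies are then judged by their long-run average reward. The standard model-free method for this criterion is RVI Q-learning (Abounadi et al., 2001). Its almost sure convergence is known for weakly communicating Markov decision processes (MDPs) (Wan et al., 2024). Rates are harder to obtain, because the Bellman operator is only nonexpansive. Bravo and Cominetti (2024) obtained them by viewing the algorithm as a stochastic Krasnoselskii–Mann (KM) iteration. Building on that approach, a recent preprint (arXiv:2612.38720) proves that the last greedy policy is $\widetilde O(n^{-1/6})$-optimal for learning rates of order $k^{-2/3}$. It also shows that its bounds for the rates $k^{-\alpha}$ are tight when $\alpha\ge2/3$.

This leaves open whether larger learning rates do better. With steps of size $\eta$, the initial condition contributes $(n\eta)^{-1/2}$ to the Bellman residual, and the locally averaged noise has size $\sqrt\eta$. Existing analyses treat this noise as an arbitrary perturbation, which a nonexpansive map may amplify by a factor $\sqrt{n\eta}$. Balancing the two contributions gives $n^{-1/6}$. We show that in Q-learning the amplification is only polylogarithmic. The proof uses two properties that the perturbation argument ignores: the samples are exchangeable, and the Bellman operator is convex.

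### 1.1 Main contributions

- **Non-asymptotic error bound.** We bound the Bellman residual of the last iterate, and hence the loss of its greedy policy.

  **Theorem 1.1** (Theorem 3.3, informal). *With $\eta_k=k^{-\alpha}$ and $0<\alpha<1$, the greedy policy after $n$ iterations is, with high probability, $\widetilde O\big(Dn^{-\min\{\alpha,1-\alpha\}/2}\big)$-optimal.*

- **Fixed-point theory.** The bound follows from a general result on KM iterations driven by i.i.d. convex, order-preserving maps (Theorem 3.8). The noise may depend on the iterate and may be arbitrarily correlated across coordinates.

- **Lower bounds.** Theorem 1.1 is tight for every $\alpha$, and no schedule chosen independently of the horizon beats $Dn^{-1/4}$ (Theorem 4.1). When $D$ is replaced by a smaller, local parameter, the exponent $1/4$ is still attained, and it is optimal among all deterministic schedules (Theorems 3.6 and 4.3).

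### 1.2 Related literature

Faster rates are known under additional assumptions or for other algorithms. Kar et al. (2026) prove rates up to $1/n$ for RVI Q-learning, with constants that depend on a policy gap. Chen et al. (2026) obtain $\varepsilon^{-2}$ sample complexity for a lazy variant under a reachability condition. Jiao et al. (2026) estimate the optimal gain with $\varepsilon^{-3}$ samples by a stagewise scheme. Anchored methods reach $\varepsilon^{-3}$ (Lee, 2026), and $\varepsilon^{-2}$ with variance reduction (Lee et al., 2025). Our subject is the worst-case behaviour of the original recursion.

Several of our tools have precedents. The square-root rate of noiseless KM iterations is due to Baillon and Bruck (1996) and Cominetti et al. (2014), the latter through sums of Bernoulli variables. Bravo et al. (2019) treat perturbed iterations. Lemma D.1 is standard noise averaging in the spirit of Bravo and Cominetti (2024), and Lemma D.2 uses the likelihood-ratio identity (Glynn, 1990). Trajectories with deleted updates also appear in the last-iterate analysis of SGD by Schliserman and Koren (2026). One of our lower bounds exploits overestimation at tied actions (Thrun and Schwartz, 1993), as Li et al. (2024) do for discounted Q-learning.

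### 1.3 Notation

For a vector $v$, $\|v\|$ is the supremum norm and $\mathrm{sp}(v)=\max v-\min v$. Inequalities, absolute values and positive parts of vectors are taken coordinatewise. Probability vectors are rows. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. The notation $\widetilde O$ hides logarithmic factors. For dimension $d$, horizon $n$ and failure probability $\delta\in(0,1)$, we write
$$L=\log(3dn/\delta).$$

## 2 Preliminaries of RVI Q-learning

Consider a finite MDP with $d$ state-action pairs, transition kernel $P$ and mean reward $r$. Action sets may depend on the state. Let $g^\pi(s)$ be the long-run average reward of the policy $\pi$ started at $s$. For $Q\in\mathbb R^d$, put $V_Q(s)=\max_aQ(s,a)$, and let $\pi_Q$ be any greedy policy.

At iteration $k$, every pair receives a reward $R_k(s,a)$ with mean $r(s,a)$ and a successor $s'_k(s,a)\sim P(\cdot\mid s,a)$. Starting from $Q_0=0$, synchronous RVI Q-learning sets
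$$Q_k(s,a)=(1-\eta_k)Q_{k-1}(s,a)+\eta_k\Big[R_k(s,a)+V_{Q_{k-1}}\big(s'_k(s,a)\big)-f(Q_{k-1})\Big].\tag{2.1}$$
Here the $\eta_k\in[0,1]$ are deterministic and $f$ is a scalar reference function. Changing $f$ adds a constant vector to each $Q_k$. This affects none of the quantities that we bound, so $f$ may be arbitrary.

## 3 RVI Q-learning dynamics with slowly varying learning rates

We work under two conditions.

**Assumption 3.1.** Rewards lie in $[0,1]$, and the arrays $(R_k,s'_k)$ are i.i.d. over $k$.

**Assumption 3.2.** The MDP is weakly communicating. That is, there is a set $\mathcal C$ of mutually accessible states which no action leaves, and all other states are transient under every stationary policy.

Assumption 3.1 allows any dependence between different pairs within one iteration. Under Assumption 3.2, the optimal gain $g^\star$ does not depend on the state, and the equation $h^\star+g^\star=\max_a(r+Ph^\star)$ has a solution (Puterman, 1994, Chapters 8–9). We fix a solution of smallest span. Define
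$$\mathrm{res}(Q)=\|r+PV_Q-Q-g^\star\|,\qquad \mathrm{loss}(Q)=g^\star-\min_sg^{\pi_Q}(s).$$
For $\pi=\pi_Q$ we have $r^\pi+P^\pi V_Q-V_Q\ge g^\star-\mathrm{res}(Q)$. Multiplying by the Cesàro limit of the powers of $P^\pi$ gives
$$\mathrm{loss}(Q)\le\min\{1,\mathrm{res}(Q)\}.\tag{3.1}$$

Let $D\ge1$ be the smallest number with the following two properties. For all $s,s'\in\mathcal C$, some policy reaches $s'$ from $s$ in expected time at most $D$. From every state, every stationary policy enters $\mathcal C$ in expected time at most $D$. For a communicating MDP with at least two states, $D$ is the diameter.

### 3.1 Non-asymptotic error bounds

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold. Suppose that, for some $\eta>0$, the steps with $n/2<k\le n$ lie in $[\eta/2,\eta]$, are nonincreasing, and have consecutive differences at most $2\eta/n$. For a large enough absolute constant $C$, put*
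$$\theta=C\,D\,L^{7/2}\Big(\sqrt\eta+\frac1{\sqrt{n\eta}}\Big).$$
*If $\theta\le1$, then $\mathrm{res}(Q_n)\le\theta$ with probability at least $1-\delta$. For any value of $\theta$, $\mathrm{loss}(Q_n)\le\theta$ with that probability.*

The proof is in Appendix B. Polynomial learning rates satisfy the hypothesis with $\eta=(n/2)^{-\alpha}$, which gives the following.

**Corollary 3.4.** *If $\eta_k=k^{-\alpha}$ with $0<\alpha<1$, then with probability at least $1-\delta$,*
$$\mathrm{loss}(Q_n)\lesssim D\,L^{7/2}\,n^{-\min\{\alpha,1-\alpha\}/2}.$$

*Remark 3.5 (Sample complexity).* With $\eta_k=k^{-1/2}$, an $\varepsilon$-optimal policy is obtained from $\widetilde O(D^4/\varepsilon^4)$ samples per pair. The previous dependence on the accuracy was $\varepsilon^{-6}$. The schedule uses no knowledge of $D$, $n$ or $\delta$, and needs no offset.

For a constant learning rate, $D$ can be replaced by a local quantity, related to the local diameter of Bourel et al. (2020). Call a function $W$ on the states *flat* if
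$$\big|\max_a(PW)(s,a)-W(s)\big|\le1\quad\text{for all }s.$$
Let $\mathrm{osc}(W)$ be the largest span of $W$ over the support of a single distribution $P(\cdot\mid s,a)$, and set
$$K=1+\mathrm{sp}(h^\star)+\sup_{W\text{ flat}}\mathrm{osc}(W).$$
Lemma D.3 shows that $K\le7D$. It can be much smaller: with deterministic transitions, $K=1+\mathrm{sp}(h^\star)$ whatever the diameter.

**Theorem 3.6.** *Let Assumptions 3.1 and 3.2 hold, and let $\eta_k=n^{-1/2}$ for all $k\le n$. With probability at least $1-\delta$,*
$$\mathrm{loss}(Q_n)\lesssim K\,L^{7/2}\,n^{-1/4}.$$

### 3.2 Convex order-preserving iterations

Both theorems rest on a result for the recursion
$$x_k=(1-\eta_k)x_{k-1}+\eta_kT_kx_{k-1},\qquad x_k\in\mathbb R^d.\tag{3.2}$$

**Assumption 3.7.** The random maps $T_k$ are i.i.d. with mean $T$. Almost surely, $T_k$ is coordinatewise convex, preserves order, commutes with the addition of constant vectors, and satisfies $\sup_x\|T_kx-Tx\|\le B$.

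Such maps are nonexpansive in the supremum norm. Write $F(x)=Tx-x$. We call the steps *admissible* if, for some $\eta\in(0,1/8]$ with $n\eta^2\le1$,
$$\eta\ge\eta_1\ge\dots\ge\eta_n\ge\eta/2,\qquad \eta_k-\eta_{k+1}\le\eta/n\quad(k<n).$$

**Theorem 3.8.** *Let Assumption 3.7 hold and let the steps be admissible. For any deterministic $x_0,z\in\mathbb R^d$, with probability at least $1-\delta$,*
$$\|F(x_n)\|\le C_0\Big(\|F(z)\|+\frac{L\,\|x_0-z\|}{\sqrt{n\eta}}+L^{7/2}B\sqrt\eta\Big),$$
*where $C_0\ge1$ is an absolute constant.*

The proof, in Appendix A, has three ideas. First, exchangeability expresses the expected residual as an average of earlier increments, weighted by the derivative of the last iterate. Second, convexity lets us compare these increments with those of a mean trajectory, at the same cost on every dyadic time scale. Third, conditioning on more and more of the past turns the expected residual into the actual one.

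## 4 Lower bounds for arbitrary learning rates

In this section $\eta_1,\dots,\eta_n\in[0,1]$ are arbitrary deterministic numbers with $\tau_n=\sum_{k\le n}\eta_k>0$. Let $N_n$ be the smallest number of final steps whose sizes sum to at least $1/2$, with $N_n=\infty$ if there is none. The samples are independent across pairs.

**Theorem 4.1.** *For every integer $H\ge1$, there is a communicating MDP with $D\le4H$ and $O(n+H)$ pairs on which, with probability at least $c$,*
$$\mathrm{loss}(Q_n)\ge c\min\Big\{1,\ \frac H{\sqrt{\tau_n}}+\frac H{\sqrt{N_n}}\Big\}.$$

For $\eta_k=k^{-\alpha}$ we have $\tau_n\le n^{1-\alpha}/(1-\alpha)$ and $N_n\le\lceil n^\alpha/2\rceil$. Hence Corollary 3.4 is tight in $n$ and $D$, up to logarithms, for each fixed $\alpha$. For $\alpha\ge2/3$, the exponent of $n$ was already determined in arXiv:2612.38720.

*Remark 4.2 (Schedules independent of the horizon).* Fix an infinite sequence of steps. If $N_n>\lceil4\sqrt n\rceil$ for all large $n$, then $\tau_n\le\tau_{n-\lceil4\sqrt n\rceil}+1/2$, and therefore $\tau_n\le\sqrt n/4+O(1)$. Otherwise $N_n\le\lceil4\sqrt n\rceil$ infinitely often. In both cases Theorem 4.1 gives a loss of order $Hn^{-1/4}$ for infinitely many $n$.

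A schedule that knows the horizon can make both $\tau_n$ and $N_n$ large, for example by decaying to zero at time $n$. On the class covered by Theorem 3.6, this does not improve the exponent.

**Theorem 4.3.** *For $n\ge C$ and every schedule, there is a communicating MDP with $K\le5$ and $O(n)$ pairs on which*
$$\mathbb E\,\mathrm{loss}(Q_n)\ge\frac{c\,n^{-1/4}}{\log n}.$$

Both theorems are proved in Appendix C.

## 5 Discussion & Limitations

The best worst-case exponent of synchronous RVI Q-learning is $1/4$. This holds among all deterministic schedules when $K$ is bounded, and among all horizon-independent schedules when $D$ is bounded. The algorithm is thus polynomially faster than previously known, though still slower than the anchored methods of §1.2.

One case is not settled. The instances of Theorem 4.3 may have large diameter, so we do not know whether a horizon-dependent schedule can beat $n^{-1/4}$ when $D$ itself is bounded. We have not optimized the logarithmic factors. Our proofs also do not cover Markovian sampling, which lacks exchangeability, or stochastic games, which lack convexity.

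## Appendix A: Proof of Theorem 3.8

Put
$$q=\lceil1/\eta\rceil,\qquad\sigma=B\sqrt{\eta L},\qquad\eta_{n+1}=\eta_n.$$
All time indices are at most $n+1$. A *unit block* is a run of $q$ consecutive steps, so its step sizes sum to a number in $[1/2,9/8]$. "With high probability" means with probability at least $1-\delta/(4n)$.

### Step I: Trajectories and their linearization

The *trajectory from $(a,w)$* is the solution $(x_k)_{k\ge a}$ of (3.2) with the deterministic initial value $x_a=w$. Its *mean path* is $m_k=\mathbb Ex_k$. The *speed* of the mean path at step $k$ is
$$\|m_k-m_{k-1}\|/\eta_k=\|\mathbb EF(x_{k-1})\|.$$

For fixed samples, the map $w\mapsto x_k$ is nonexpansive. It is also convex, being a composition of convex order-preserving maps. Replacing one sample changes $x_k$ by at most $2\eta B$. McDiarmid's inequality and a union bound therefore give, for $u\ge1$,
$$\max_{a\le k\le a+4qu}\|x_k-m_k\|\lesssim\sigma\sqrt u.\tag{A.1}$$

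Write $\Delta_k=T_kx_{k-1}-x_{k-1}=F(x_{k-1})+\xi_k$, and let $\Gamma=B+\max_k\|F(x_k)\|$, so that $\|\Delta_k\|\le\Gamma$. Lemma D.1(i) and $n\eta^2\le1$ give
$$\eta\Gamma\le\eta\|F(w)\|+C\sigma.\tag{A.2}$$
Both (A.1) and (A.2) hold in expectation and with high probability.

Let each row of $A_k$ be the subgradient of least Euclidean norm of the corresponding coordinate of $T_k$ at $x_{k-1}$. By Assumption 3.7, $A_k$ is a stochastic matrix, and
$$T_ky\ge\widehat T_ky:=T_kx_{k-1}+A_k(y-x_{k-1})\quad\text{for all }y.\tag{A.3}$$
Put $M_k=(1-\eta_k)I+\eta_kA_k$. For a coordinate $i$ and a horizon $N$, define probability vectors by
$$\mu_N=e_i^\top,\qquad\mu_{k-1}=\mu_kM_k.$$
They satisfy $\|\mu_k-\mu_{k-1}\|_1\le2\eta$. They depend on future samples, and we never treat them as adapted.

### Step II: Deleting and inserting a sample

Let $x$ be the trajectory from $(a,w)$, and let $b=a+qu\le n$ with $u\in\{1,2,4,\dots\}$. Define the weights $\varphi_k=\eta_k/\sum_{a<l\le b}\eta_l$ for $a<k\le b$, and $\varphi_k=0$ otherwise. For $N\ge b$, put
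$$I_N=\mathbb E\sum_k\varphi_k\,\mu_k\Delta_k,$$
where $\mu$ has coordinate $i$ and horizon $N$.

**Lemma A.1.** *For $b<N\le n+1$,*
$$I_{N-1}-\epsilon\le\mathbb EF(x_{N-1})(i)\le I_N+\epsilon,\qquad\epsilon=C\big(\sigma+\eta\|F(w)\|\big).$$

*Proof.* Run the same samples from $(a,w)$ with other steps $\eta'_k\in[0,1]$, and call the result $x'$. By (A.3),
$$x'_k-x_k\ge M'_k(x'_{k-1}-x_{k-1})+(\eta'_k-\eta_k)\Delta_k,\qquad M'_k=(1-\eta'_k)I+\eta'_kA_k.$$
Suppose that $\sum_k|\eta'_k-\eta_k|\le2\eta$. Then the vectors $\mu'_k$ built from the $M'_k$ satisfy $\|\mu'_k-\mu_k\|_1\le4\eta$. Iterating the last display gives, for any horizon $N$,
$$x'_N(i)-x_N(i)\ge\sum_k(\eta'_k-\eta_k)\mu_k\Delta_k-8\eta^2\Gamma.\tag{A.4}$$
The derivation remains valid if some of the original steps are zero. Write $\Phi_k=\sum_{l\le k}\varphi_l$.

*Deletion.* Use horizon $N$. For $k\in(a,N]$, set $\eta'_k=0$, set $\eta'_l=\eta_{l-1}$ for $l>k$, and keep the earlier steps. Since the samples are i.i.d., $x'_N$ has the law of $x_{N-1}$.

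We average (A.4) over $k$ according to the distribution function $W_k=\Phi_k\eta_N/\eta_k$, with $W_a=0$. This function is nondecreasing because the steps are nonincreasing, and $W_N=1$. The average of $\eta'_l-\eta_l$ is
$$-(W_l-W_{l-1})\eta_l+W_{l-1}(\eta_{l-1}-\eta_l)=-\eta_N\varphi_l.$$
Hence
$$-\eta_N\,\mathbb EF(x_{N-1})(i)=\mathbb Ex_{N-1}(i)-\mathbb Ex_N(i)\ge-\eta_NI_N-8\eta^2\mathbb E\Gamma.$$
The upper bound follows from (A.2) and $\eta_N\ge\eta/2$.

*Insertion.* Use horizon $N-1$. For $k\in(a,N-1]$, insert an independent sample $T'$ just after $T_k$, with original step $0$ and new step $\eta_{k+1}$. Give each later sample $T_l$ the new step $\eta_{l+1}$. The new terminal value has the law of $x_N$.

In (A.4) the inserted sample contributes $\eta_{k+1}\mu_k(T'x_k-x_k)$. Since $T'$ is independent of $(\mu_k,x_k)$, this term has the same mean as $\eta_{k+1}\mu_kF(x_k)$. Moreover,
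$$\|F(x_k)-(\Delta_k-\xi_k)\|=\|F(x_k)-F(x_{k-1})\|\le2\eta\Gamma.$$
Now average over $k$ with $W_k=\Phi_k\eta_N/\eta_{k+1}$. The weight of the term inserted after $T_k$ is
$$c_k:=(W_k-W_{k-1})\eta_{k+1}=\eta_N\varphi_k+W_{k-1}(\eta_k-\eta_{k+1}),$$
while the average change in the step of $T_k$ is $-W_{k-1}(\eta_k-\eta_{k+1})$. Therefore
$$\mathbb Ex_N(i)-\mathbb Ex_{N-1}(i)\ge\eta_NI_{N-1}-\mathbb E\sum_kc_k\mu_k\xi_k-10\eta^2\mathbb E\Gamma.$$
The first part of $c_k$ is at most $2\eta/(qu)$ and is supported on $qu$ steps. The second is at most $\eta/n$ and is supported on at most $n$ steps. Lemma D.1(ii), applied to each part, bounds the middle term by $C\eta\sigma$. Together with (A.2), this proves the lower bound. ∎

### Step III: Comparison with a mean path

Keep the setting of Step II. Let $x^\circ$ be a trajectory that starts at a time $a'\le a$ with $b-a'\le4qu$. In this step, $m$ denotes the mean path of $x^\circ$.

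**Lemma A.2.** *Suppose that $m$ has speed at most $v$ on $(a,b]$, and put $\rho=\|w-m_a\|$. Then, for every coordinate and every $N\ge b$,*
$$|I_N|\le v+C\Big(\frac{L\rho}{\sqrt u}+L^2\sigma\Big).$$

*Proof.* Let $\bar\rho=\max_{a\le k\le b}\|x_k-m_k\|$. Drive $x$ and $x^\circ$ by the same samples. Nonexpansiveness and (A.1) give
$$\mathbb E\bar\rho\le\rho+C\sigma\sqrt u.$$

Define the *defect* $\gamma_k(y)$ of a sequence $y$ by
$$y_k=(1-\eta_k)y_{k-1}+\eta_k\big(\widehat T_ky_{k-1}+\gamma_k(y)\big).$$
The defect of $x$ is zero. By (A.3), every solution of (3.2) has nonnegative defect. The difference $Y=y-y'$ of two sequences satisfies
$$Y_k=M_kY_{k-1}+\eta_k\big(\gamma_k(y)-\gamma_k(y')\big).\tag{A.5}$$
In particular, $\mu_kY_k-\mu_{k-1}Y_{k-1}=\eta_k\mu_k(\gamma_k(y)-\gamma_k(y'))$.

*Restarted trajectories.* For $\ell\in\{1,2,4,\dots,u\}$, cut $(a,b]$ into $u/\ell$ blocks of $q\ell$ steps. On each block $(t,t']$, let $y^\ell$ be the trajectory from $(t,m_t)$, driven by the same samples as $x$. Increments and defects are always computed within blocks, and $y^\ell_{t'}$ denotes the value just before the next restart.

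The terminal value of a block is a convex function of its initial value, and $x^\circ_t$ is independent of the samples in the block. Jensen's inequality therefore gives $\mathbb Ey^\ell_{t'}\le m_{t'}$. By (A.1), the largest overshoot
$$O_\ell=\max_{\text{blocks}}\|(y^\ell_{t'}-m_{t'})_+\|$$
satisfies $\mathbb EO_\ell\lesssim\sigma\sqrt\ell$.

Apply (A.5) to $y^\ell-x$ and sum over all blocks. The terms $\mu_t(m_t-x_t)$ telescope, and we obtain
$$\sum_k\eta_k\mu_k\gamma_k(y^\ell)-\sum_{\text{blocks}}\mu_{t'}(y^\ell_{t'}-m_{t'})=\mu_b(m_b-x_b)-\mu_a(m_a-x_a)\le2\bar\rho.\tag{A.6}$$
Now use $\gamma_k(y^\ell)\ge0$ and the identity $|h|=2h_+-h$. This turns the one-sided bound on the overshoot into a two-sided bound:
$$G_\ell:=\sum_k\eta_k\mu_k|\gamma_k(y^\ell)|+\sum_{\text{blocks}}\mu_{t'}|y^\ell_{t'}-m_{t'}|\le2\bar\rho+\frac{2u}\ell O_\ell.$$
Since $\sqrt u\le u/\sqrt\ell$, it follows that
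$$\mathbb EG_\ell\lesssim\rho+\sigma u/\sqrt\ell.\tag{A.7}$$

*The bottom level.* Put $\xi'_k=T_km_{k-1}-Tm_{k-1}$. On each unit block $(t,t']$, define $U_k=\sum_{t<l\le k}\eta_l\xi'_l$ and $y^0=m+U$. Let $\Xi'$ be the largest value of $\|U_k\|$. Hoeffding's inequality gives $\mathbb E\Xi'\lesssim\sigma$.

From $m_k=(1-\eta_k)m_{k-1}+\eta_k\mathbb ETx^\circ_{k-1}$ we compute
$$\gamma_k(y^0)=\big(\mathbb ETx^\circ_{k-1}-Tm_{k-1}\big)+\big(T_km_{k-1}-\widehat T_km_{k-1}\big)+(I-A_k)U_{k-1}.\tag{A.8}$$
The first two terms are nonnegative, by Jensen's inequality and (A.3). Hence $\gamma_k(y^0)\ge-2\Xi'$. The identity (A.6) also holds for $y^0$, and $\|y^0_{t'}-m_{t'}\|\le\Xi'$. Therefore
$$G_0:=\sum_k\eta_k\mu_k|\gamma_k(y^0)|\le2\bar\rho+6u\Xi',\qquad\mathbb EG_0\lesssim\rho+\sigma u.\tag{A.9}$$

*Summing over levels.* Let $\mathcal J(y)=\sum_{a<k\le b}\mu_k(y_k-y_{k-1})$, so that $I_N=\mathbb E\mathcal J(x)/\sum_{a<k\le b}\eta_k$. The speed assumption and Lemma D.1(ii) give
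$$\mathbb E|\mathcal J(y^0)|\le v\sum_{a<k\le b}\eta_k+C\sigma u.\tag{A.10}$$

We now apply Lemma D.2, for each realization of the samples, to the differences of consecutive levels. On the first half of a level-$2\ell$ block, $y^{2\ell}$ equals $y^\ell$. On the second half, $y^{2\ell}-y^\ell$ thus starts from one of the vectors $y^\ell_{t'}-m_{t'}$ that are counted in $G_\ell$. Apart from the remainder term of Lemma D.2, we obtain
$$\begin{aligned}
|\mathcal J(x)-\mathcal J(y^u)|&\lesssim L\sqrt u\,(\rho+G_u),\\
|\mathcal J(y^{2\ell})-\mathcal J(y^\ell)|&\lesssim L\sqrt\ell\,(G_\ell+G_{2\ell})\qquad(1\le\ell<u),\\
|\mathcal J(y^1)-\mathcal J(y^0)|&\lesssim L\,(G_0+G_1).
\end{aligned}$$

To bound the remainders, note that $\|y^\ell_k-x_k\|\le\bar\rho$ for $\ell\ge1$, by nonexpansiveness. Together with (A.8) and (A.1), this shows that all defects and initial differences have norm $\lesssim\bar\rho+\Xi'+\sigma\sqrt u$. The remainders at one level sum to at most $Cu^{3/2}n^{-3}$ times this quantity. As $u\le n$, their total over all levels has expectation $\lesssim\rho+\sigma\sqrt u$.

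By (A.7) and (A.9), level $\ell$ contributes $\lesssim L(\rho\sqrt\ell+\sigma u)$ in expectation, and the bottom level contributes as much as level one. There are $O(L)$ levels, so
$$\mathbb E|\mathcal J(x)-\mathcal J(y^0)|\lesssim L\rho\sqrt u+L^2\sigma u.$$
Add (A.10) and divide by $\sum_{a<k\le b}\eta_k\ge u/2$. ∎

### Step IV: Conditioning on the past

Let $x$ now be the trajectory from $(0,x_0)$. Note that $\|F(x_0)\|\le\|F(z)\|+2\|x_0-z\|$. If $n<2q$, then $n\eta\le3$, and the theorem follows from Lemma D.1(i).

Otherwise, let $J\ge0$ be the largest integer with $q2^{J+1}\le n$, and set $a_j=n-q2^{j+1}$ for $-1\le j\le J$. For $0\le j\le J$, let $m^j$ be the mean path from $(a_j,x_{a_j})$, with the realized starting point held fixed. Let $v_j$ be its largest speed on $(a_{j-1},n+1]$. Finally, let $m^{J+1}$ be the mean path from $(0,z)$, and let $v_{J+1}$ be its largest speed on $(0,n+1]$.

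We first bound $v_{J+1}$. On the first unit block, Lemma D.1(i) bounds the speed by $\|F(z)\|+C\sigma$. For later steps, use Lemma A.1 with $(a,w,u)=(0,z,1)$. The two parts of Lemma D.1 give $|I_N|\le\|F(z)\|+C\sigma$. Hence
$$v_{J+1}\lesssim\|F(z)\|+\sigma.$$

Next apply Lemmas A.1 and A.2 with $(a,b,u)=(a_j,a_{j-1},2^j)$ and $m=m^{j+1}$. The condition $b-a'\le4qu$ holds in every case, and the lemmas hold for all values of the starting points. Thus
$$v_j\le v_{j+1}+C\Big(L\,2^{-j/2}\|x_{a_j}-m^{j+1}_{a_j}\|+L^2\sigma+\eta\|F(x_{a_j})\|\Big).\tag{A.11}$$

For $j<J$, (A.1) applied conditionally gives $\|x_{a_j}-m^{j+1}_{a_j}\|\lesssim\sigma2^{j/2}$ with high probability. For $j=J$, coupling with the trajectory from $(0,z)$ gives the same bound with the extra term $\|x_0-z\|$. Also $2^J\gtrsim n\eta$. By (A.2), with high probability $\eta\|F(x_{a_j})\|\le\eta\|F(x_0)\|+C\sigma$ for all $j$.

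The number of scales satisfies $J+1\le\log_2(n\eta)\le\log_2(1/\eta)$. It follows that $J+1\lesssim L$ and
$$(J+1)\eta\lesssim\sqrt\eta\le\min\{1,(n\eta)^{-1/2}\}.$$
Summing (A.11) over $j$ now yields
$$v_0\lesssim\|F(z)\|+\frac{L\|x_0-z\|}{\sqrt{n\eta}}+L^3\sigma.$$

The speed of $m^0$ at step $n+1$ is $\|\mathbb E[F(x_n)\mid x_{a_0}]\|$. Each of the last $2q$ samples changes $F(x_n)$ by at most $4\eta B$. By McDiarmid's inequality, $F(x_n)$ is within $C\sigma$ of this conditional mean with high probability. We have used at most $J+3\le4n$ high-probability events, so a union bound completes the proof. ∎

## Appendix B: Proofs of Theorems 3.3 and 3.6

Replace $f$ by the constant $g^\star$. Then (2.1) becomes (3.2) with
$$(T_kx)(s,a)=R_k(s,a)-g^\star+V_x\big(s'_k(s,a)\big),$$
and $\mathrm{res}(x)=\|Tx-x\|$. The vector $Q^\star=r-g^\star+Ph^\star$ and its constant shifts are fixed points of $T$. If $\mathrm{res}(x)\le\lambda$, then $\|x-PV_x\|\le1+\lambda$, so $V_x/(1+\lambda)$ is flat. The definition of $K$ and Lemma D.3 then give
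$$\mathrm{osc}(V_x)\le K(1+\lambda),\qquad\mathrm{sp}(x-Q^\star)\lesssim D(1+\lambda).\tag{B.1}$$

The noise of $T_k$ grows with $\mathrm{osc}(V_x)$, so Theorem 3.8 does not apply directly. We handle this with a truncation that is used only in the proof.

**Lemma B.1.** *Let the steps be admissible, and let $KL^{7/2}\sqrt\eta$ be at most a small absolute constant. Let $x_0$ be deterministic with $\mathrm{res}(x_0)\le\lambda$, where $\lambda\ge1$. With probability at least $1-\delta$,*
$$\mathrm{res}(x_n)\lesssim\frac{L\,\mathrm{sp}(x_0-Q^\star)}{\sqrt{n\eta}}+\lambda KL^{7/2}\sqrt\eta.$$

*Proof.* Put $\kappa=2(C_0+2)K\lambda$ and define
$$(\widetilde T_kx)(s,a)=R_k(s,a)-g^\star+\max\Big\{V_x\big(s'_k(s,a)\big),\ \max_{s':\,P(s'\mid s,a)>0}V_x(s')-\kappa\Big\}.$$
These maps satisfy Assumption 3.7 with $B=\kappa+1$. They agree with $T_k$ at every $x$ with $\mathrm{osc}(V_x)\le\kappa$. This includes $x_0$ and the shifts of $Q^\star$.

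Let $\tilde x$ be the corresponding iteration from $x_0$. Every initial segment of an admissible sequence is admissible. Apply Theorem 3.8 with $z=x_0$ at each time $1\le k\le n$, and once more at time $n$ with $z$ the shift of $Q^\star$ nearest to $x_0$. Allow failure probability $\delta/(n+1)$ each time, which changes $L$ by at most a constant factor.

On the resulting event, $\|\widetilde T\tilde x_n-\tilde x_n\|$ obeys the claimed bound. By the smallness assumption, we also have
$$\|\widetilde T\tilde x_k-\tilde x_k\|\le(C_0+1)\lambda\qquad(0\le k\le n).$$

It remains to show by induction that $\tilde x_k=x_k$ and $\mathrm{osc}(V_{x_k})\le\kappa$. Suppose that both hold at $k-1$. Then the two updates agree, so $\tilde x_k=x_k$. Moreover $\mathrm{res}(x_{k-1})\le(C_0+1)\lambda$, so (B.1) improves the bound on $\mathrm{osc}(V_{x_{k-1}})$ to $\kappa/2$. One step increases the oscillation by at most
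$$2\eta\big((C_0+1)\lambda+\kappa+1\big)\le3\eta\kappa\le\kappa/2.$$
This closes the induction. ∎

*Proof of Theorem 3.6.* We may assume that $KL^{7/2}n^{-1/4}$ is below a small constant, since otherwise the claim follows from $\mathrm{loss}\le1$. The steps are then admissible. Apply Lemma B.1 with $x_0=0$, $\lambda=1$ and $\mathrm{sp}(Q^\star)\le K$, and use (3.1). ∎

*Proof of Theorem 3.3.* By (3.1), it suffices to treat $\theta\le1$. Put
$$p=\lceil\log_2(n+1)\rceil+1,\qquad n'=\big\lfloor\min\{n/(2p),\,\eta^{-2}\}\big\rfloor.$$
If the constant in $\theta$ is large, then $\theta\le1$ implies $n'\ge1$ and $\eta\le1/8$. Since $K\le7D$, it also implies the smallness condition of Lemma B.1.

Split the last $pn'$ steps into $p$ phases of length $n'$. Each phase is admissible, and
$$(n'\eta)^{-1/2}\lesssim\sqrt{L/(n\eta)}+\sqrt\eta.$$
Suppose that a phase starts with residual at most $\lambda$, where $\lambda\ge1$. Apply Lemma B.1 conditionally on the past, together with (B.1). With probability at least $1-\delta/p$, the phase ends with residual at most $\theta\lambda/2$.

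Each update raises the span by at most one, so the first phase starts with residual at most $n+1$. Each phase replaces the bound $\lambda$ by $\max\{1,\lambda/2\}$. After $p-1$ phases the residual is at most $1$, and after the last phase it is at most $\theta$. ∎

## Appendix C: Proofs of the lower bounds

We take $f\equiv1/2$, and we describe all rewards after subtracting $1/2$, so that they lie in $[-1/2,1/2]$.

Let $\beta_1,\dots,\beta_n$ be independent Bernoulli variables with means $\eta_k$, and put $J_k=\beta_1+\dots+\beta_k$. For fixed samples, (2.1) is the dynamic programming recursion of the following problem. A particle starts at $(s,a)$ and passes through the indices $k,k-1,\dots,1$. At an index $l$ with $\beta_l=1$, it collects the $l$-th sampled reward, moves to the $l$-th sampled successor and chooses a new action. It makes $J_k$ moves in total, and $Q_k(s,a)$ is its optimal expected reward.

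Let $p_j(k)$ be the probability that the $j$-th last success among $\beta_1,\dots,\beta_n$ occurs at index $k$. Define a linear filter on sequences by
$$(\mathcal EX)_0=0,\qquad(\mathcal EX)_k=(1-\eta_k)(\mathcal EX)_{k-1}+\eta_kX_{k-1}.$$
Then $(\mathcal E^jX)_n=\sum_kp_j(k)X_{k-1}$ for $j\ge1$.

Every instance below has a state $s_\infty$ with a self-loop of reward $0$. It also has a state $s_0$ with a self-loop *stay* of reward $-\varepsilon$, where $0<\varepsilon\le1/2$, and with one or two *go* actions that lead towards $s_\infty$. Let $X_k$ be the largest value of a go action at time $k$. In each instance $X$ does not depend on $\varepsilon$, and no action at $s_0$ other than stay has a value above $X_k$.

Since $V_{Q_k}(s_0)\ge X_k$, we have $Q_n(s_0,\text{stay})\ge(\mathcal EX)_n-\varepsilon\,\mathbb P(J_n\ge1)$. If this exceeds $X_n$, the greedy policy remains at $s_0$ forever. Thus, with $Z=(\mathcal EX-X)_n$,
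$$Z>\varepsilon\,\mathbb P(J_n\ge1)\quad\Longrightarrow\quad\mathrm{loss}(Q_n)\ge\varepsilon.\tag{C.1}$$
We also use that a Rademacher sum with standard deviation $\varsigma>0$ exceeds $\varsigma/2$ with probability at least $c$. This follows from symmetry and the Paley–Zygmund inequality.

*Proof of Theorem 4.1.* We give two instances. In both, go leads to $s_\infty$ through states that have one default action each, and at most $H$ nonzero rewards are collected on the way. These states, together with $s_0$ and $s_\infty$, form the core.

To bound the diameter, give each core state an *escape* action. It begins a common deterministic corridor of $2H$ moves, each of reward $-1/2$, and the last move can be directed to any core state. The MDP is then communicating with $D\le4H$.

A path that begins with an escape earns at most $-\min\{j,H\}/2$ in its first $j$ moves. Indeed, each complete corridor costs $H$, and each passage through the core earns at most $H/2$. A default path earns at least $-\min\{j,H\}/2$. By the particle representation, an escape never has a larger value than the default action. Escapes can therefore be ignored when computing $X$.

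*First instance.* The path from $s_0$ is deterministic. Its first $\ell$ moves pay $0$, and its next $H$ moves pay $-1/2$. Then $X_n=-\frac12\mathbb E\min\{(J_n-\ell)_+,H\}$, and $(\mathcal EX)_n$ is the same expression with $\ell+1$ in place of $\ell$. Hence
$$Z=\tfrac12\,\mathbb P(\ell<J_n\le\ell+H).$$
Given $J_n\ge1$, the variable $J_n$ lies with probability at least $1/2$ in an interval of length $C\sqrt{1+\tau_n}$. For $\tau_n\ge1$ this follows from Chebyshev's inequality, and for $\tau_n<1$ from $\mathbb E[J_n\mid J_n\ge1]\le2$. So some $\ell\in\{0,\dots,n\}$ satisfies
$$Z\ge c\min\{1,H/\sqrt{\tau_n}\}\,\mathbb P(J_n\ge1).$$
By (C.1), a suitable $\varepsilon$ gives a loss of at least $c\min\{1,H/\sqrt{\tau_n}\}$ with probability one. If $\tau_n<4H$, this is a constant and the theorem is proved.

*Second instance.* Assume $\tau_n\ge4H$. The go action pays $0$ and enters one of two deterministic paths, each with probability $1/2$. One pays $+1/2$ for $H$ moves, and the other pays $-1/2$ for $H$ moves. Their first states have values $\pm w_k$, where $w_k=\frac12\mathbb E\min\{J_k,H\}$. With independent signs $\zeta_k$,
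$$Z=\sum_k\big(p_2(k)-p_1(k)\big)w_{k-1}\zeta_k.$$

Consider the last $N_n$ indices. Their steps sum to at most $3/2$, so $\mathbb EJ_{k-1}\ge2H$ for each of them. The Paley–Zygmund inequality gives $w_{k-1}\ge cH$.

The sum of $p_1(k)-p_2(k)$ over these indices is the probability of exactly one success among them. Let $t_1$ be the first of their steps and $t_2<1/2$ the sum of the others, so that $t_1+t_2\ge1/2$. That probability is at least
$$\big(t_1+(1-t_1)t_2\big)(1-t_2)\ge\tfrac12\max\{t_1,t_2\}\ge\tfrac18.$$
By the Cauchy–Schwarz inequality, $Z$ has standard deviation at least $cH/\sqrt{N_n}$. By (C.1), a suitable $\varepsilon$ gives a loss of at least $c\min\{1,H/\sqrt{N_n}\}$ with probability at least $c$.

The instance with the larger bound proves the theorem. ∎

*Proof of Theorem 4.3.* If $\tau_n\le\sqrt n$, use the first instance above with $H=1$. Its transitions are deterministic, and $\mathrm{sp}(h^\star)\le D\le4$ by Lemma D.3, so $K\le5$. From now on, assume $\tau_n>\sqrt n$.

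Take a chain $s_0,s_1,\dots,s_\ell=s_\infty$. Each $s_j$ with $j<\ell$ has two actions that both lead to $s_{j+1}$, with independent rewards uniform on $\{\pm1/2\}$. Add a corridor of $\ell$ moves of reward $-1/2$ from $s_\infty$ back to $s_0$. Give each corridor state a further action of reward $0$ that leads to $s_\infty$.

This MDP is communicating and has deterministic transitions. Since $h^\star=0$ solves its optimality equation, $K=1$. All paths from $s_\infty$ have nonpositive partial sums, so $V_{Q_k}(s_\infty)=0$ for all $k$.

For each of the two actions at $s_j$, average its rewards $\zeta_k/2$ by $U_k=(1-\eta_k)U_{k-1}+\eta_k\zeta_k/2$, with $U_0=0$. Let $Y^j_k$ be the larger of the two averages. The sequences $Y^j$ are i.i.d. and bounded by $1/2$, and $X=\sum_{j<\ell}\mathcal E^jY^j$. With $b_k=\mathbb EY^j_k\ge0$, we obtain
$$Z=\sum_{j<\ell}\big((\mathcal E^{j+1}-\mathcal E^j)Y^j\big)_n,\qquad\mathbb EZ=(\mathcal E^\ell b)_n-b_n.\tag{C.2}$$
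By Khintchine's inequality, $b_k$ is within absolute constant factors of the standard deviation of $U_k$.

*Choice of $\ell$.* Greedily form consecutive blocks of indices whose steps sum to a number in $[1,2)$. There are $M\ge(\tau_n-1)/2$ complete blocks. Let $n_1,\dots,n_M$ be their lengths. If $k$ lies in block $i+1$, then $U_{k-1}$ puts weight at least $1-e^{-1}$ on the rewards from blocks $i$ and $i+1$. Hence $b_{k-1}\ge c(n_i+n_{i+1})^{-1/2}$. Jensen's inequality gives
$$\sum_k\eta_kb_{k-1}\ge c\sum_{i<M}(n_i+n_{i+1})^{-1/2}\ge c\,\tau_n^{3/2}/\sqrt n.$$
By Markov's inequality, $\sum_{j\le\lceil2\tau_n\rceil}p_j(k)\ge\eta_k/2$. Some $\ell\le\lceil2\tau_n\rceil$ therefore satisfies
$$\omega:=(\mathcal E^\ell b)_n\ge c\sqrt{\tau_n/n}\ge c\,n^{-1/4}.$$

*Case 1: $b_n\le\omega/2$.* By (C.2), $\omega/2\le\mathbb EZ\le1/2$, and $Z$ is a sum of independent terms bounded by one. Put
$$\Lambda=\sup_{0<\varepsilon\le1/2}\varepsilon\,\mathbb P(Z>\varepsilon).$$
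If $\mathrm{Var}(Z)$ exceeds a large constant, the Berry–Esseen theorem gives $\mathbb P(Z>1/2)\ge1/4$, so $\Lambda\ge1/8$. Otherwise, Bernstein's inequality gives $\mathbb E(Z-C\log n)_+\le1/n$. Splitting the following integral at $1/n$, $1/2$ and $C\log n$ then yields
$$\frac\omega2\le\int_0^\infty\mathbb P(Z>t)\,dt\le\frac2n+C\Lambda\log n.$$
In both cases $\Lambda\ge cn^{-1/4}/\log n$, and (C.1) gives the claim.

*Case 2: $b_n>\omega/2$.* Take $\ell=2$ instead, and keep only one of the two noisy actions at each of $s_0$ and $s_1$. With independent signs $\zeta_k,\zeta'_k$,
$$Z=\tfrac12\sum_k\Big[\big(p_2(k)-p_1(k)\big)\zeta_k+\big(p_3(k)-p_2(k)\big)\zeta'_k\Big].$$
The number $p_j(k)$ equals $\eta_k$ times the probability of exactly $j-1$ successes after $k$. Suppose $p_1(k)>0$. Then $p_2(k)/p_1(k)$ and $p_3(k)/p_1(k)$ are the first two elementary symmetric functions of the odds $\eta_l/(1-\eta_l)$, $l>k$. It follows that $2p_1(k)p_3(k)\le p_2(k)^2$.

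This inequality would fail if $|p_2(k)-p_1(k)|$ and $|p_3(k)-p_2(k)|$ were both at most $p_1(k)/8$. Hence
$$\mathrm{Var}(Z)\ge c\sum_kp_1(k)^2\ge c\,b_n^2\ge c\,n^{-1/2}.$$
Since $Z$ is a Rademacher sum, (C.1) gives a loss of at least $cn^{-1/4}$ with probability at least $c$. ∎

## Appendix D: Auxiliary Results

The first two lemmas use the notation of Appendix A.

**Lemma D.1.**

(i) *Let $x$ be the trajectory from $(a,w)$. Let $\Xi$ be the largest value of $\|\sum_{k\in I}\eta_k\xi_k\|$ over intervals $I$ of at most $q$ steps. Then $\Xi\lesssim\sigma$ in expectation and with high probability, and*
$$\|F(x_k)\|\le\|F(w)\|+8\lceil(k-a)/q\rceil\,\Xi.$$

(ii) *Let $\xi_k$ be martingale differences with $\|\xi_k\|\le B$. Let $c_k$ be deterministic weights with $|c_k|\le\bar c$, supported on an interval of at most $t$ steps, where $t\ge q$. For any random probability vectors with $\|\mu_k-\mu_{k-1}\|_1\le2\eta$,*
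$$\mathbb E\Big|\sum_kc_k\mu_k\xi_k\Big|\lesssim t\,\bar c\,\sigma.$$

*Proof.* (i) The bound on $\Xi$ follows from Azuma's inequality and a union bound. Let $\bar x$ be the noiseless iteration from $(a,w)$. Its residual norm is nonincreasing, because
$$F(\bar x_k)=(T\bar x_k-T\bar x_{k-1})+(1-\eta_k)F(\bar x_{k-1}).$$
Within a unit block, let $U_k$ be the partial sums of $\eta_k\xi_k$, and put $Y=x-\bar x-U$. Then
$$Y_k=(1-\eta_k)Y_{k-1}+\eta_k\big(Tx_{k-1}-T\bar x_{k-1}-U_{k-1}\big),$$
so $\|Y_k\|\le\|Y_{k-1}\|+2\eta_k\Xi$. Thus $\|x-\bar x\|$ grows by at most $4\Xi$ within each block. The claim follows because $F$ is $2$-Lipschitz.

(ii) Cover the support by at most $2t/q$ intervals of at most $q$ steps. On each of them, summation by parts bounds the sum by $1+2q\eta$ times the largest norm of a partial sum of the $c_k\xi_k$. By Azuma's inequality, this has expectation $\lesssim\bar cB\sqrt{qL}\le\bar c\,q\sigma$. ∎

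**Lemma D.2.** *Let $(t,t']$ consist of $\ell\ge1$ unit blocks. Let $A_k$ be fixed stochastic matrices, put $M_k=(1-\eta_k)I+\eta_kA_k$, and let $\mu_{k-1}=\mu_kM_k$ be probability vectors. If $Y_k=M_kY_{k-1}+\eta_k\gamma_k$ on $(t,t']$, then*
$$\Big|\sum_k\mu_k(Y_k-Y_{k-1})\Big|\lesssim L\sqrt\ell\Big(\mu_t|Y_t|+\sum_k\eta_k\mu_k|\gamma_k|\Big)+\frac{\sqrt\ell}{n^3}\Big(\|Y_t\|+\sum_k\eta_k\|\gamma_k\|\Big).$$

*Proof.* We have $Y_k-Y_{k-1}=\eta_k(A_k-I)Y_{k-1}+\eta_k\gamma_k$. The contribution of the last term is within the claimed bound, so it suffices to treat the first.

Draw $i_{t'}\sim\mu_{t'}$ and independent Bernoulli variables $\beta_k$ with means $\eta_k$. Going backwards, set $i_{k-1}=i_k$ if $\beta_k=0$, and draw $i_{k-1}$ from row $i_k$ of $A_k$ otherwise. Then $i_k\sim\mu_k$. Define
$$G=Y_t(i_t)+\sum_k\eta_k\gamma_k(i_k),\qquad S=\sum_k\frac{\beta_k-\eta_k}{1-\eta_k}.$$
Given all draws down to $i_{k-1}$, the mean of $G$ is $Y_{k-1}(i_{k-1})+\sum_{l\ge k}\eta_l\gamma_l(i_l)$. The last sum is independent of $\beta_k$. Therefore
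$$\mathbb E[GS]=\sum_k\eta_k\mu_k(A_k-I)Y_{k-1}.$$

The summands of $S$ are independent, centered and bounded by one, and their total variance is at most $2\ell$. Using $e^h\le1+h+h^2$ for $|h|\le1$, we get $\mathbb Ee^{|S|/\sqrt\ell}\le2e^2$. It follows that
$$\mathbb E\big(|S|-3L\sqrt\ell\big)_+\lesssim\sqrt\ell\,e^{-3L}\le\sqrt\ell\,n^{-3}.$$
Hence $|\mathbb E[GS]|\le3L\sqrt\ell\,\mathbb E|G|+C\sqrt\ell\,n^{-3}\max|G|$. The two brackets in the statement bound $\mathbb E|G|$ and $\max|G|$, respectively. ∎

**Lemma D.3.** *Every flat function has span at most $3D$, and at most $D$ if the MDP is communicating. The function $h^\star$ is flat. Consequently $K\le7D$.*

*Proof.* Let $W$ be flat. Then $W(s)\ge(PW)(s,a)-1$ for every action $a$. For $s,s'\in\mathcal C$, optional stopping along a fastest policy gives $W(s)\ge W(s')-D$. Stopping on entry to $\mathcal C$ gives $W\ge\min_{\mathcal C}W-D$.

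An action that maximizes $(PW)(s,\cdot)$ satisfies $W(s)\le(PW)(s,a)+1$. Following such actions until entry to $\mathcal C$ gives $W\le\max_{\mathcal C}W+D$. These three inequalities prove the bounds on the span.

Finally, $h^\star$ is flat because $|r-g^\star|\le1$. Thus $K\le1+3D+3D\le7D$. ∎
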